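# On the Minimum Number of Determinants in the Distribution of a Subset of the Eigenvalues of Some Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apart from its normalizing constant, the joint density of a subset of the $M$ ordered eigenvalues of a complex correlated Wishart matrix is a sum of determinants with one row for each eigenvalue of the covariance. We ask how short such a sum can be, when its columns may be arbitrary functions and it must be exact for all distinct covariance eigenvalues in an interval. Let $m_1\le\dots\le m_g$ be the lengths of the runs of discarded eigenvalues. We prove that the minimum is exactly $(m_2+1)\cdots(m_g+1)$ if $g\le2$ or if $m_1^2>gM\ln(2M)$. For every proper subset, this product is within a factor $40(m_g+1)/(m_1+1)$ of the minimum. The bounds are unconditional. They also hold for noncentral Wishart and Gaussian Hermitian matrices, with the mean in place of the covariance.

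## 1. Introduction

Ordered eigenvalues of Wishart matrices describe principal components in statistics and the gains of the eigen-channels in multiple-antenna systems. For complex matrices their exact distributions are expressed through determinants. One determinant suffices for an extreme eigenvalue [2, 3], whereas an intermediate eigenvalue leads to a sum [4].

Chiani and Zanella [1] obtained the joint probability density function (p.d.f.) of any subset $\lambda_{i_1},\dots,\lambda_{i_L}$ of the eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. After equal terms are collected, their formula has

$$
\frac{N!}{\prod_{\ell=1}^{L+1}(i_\ell-i_{\ell-1}-1)!},\qquad i_0=0,\quad i_{L+1}=M+1, \tag{1.1}
$$

determinants of order $N\ge M$. Interpolation of a generating function gives shorter sums, as is known for mixed discriminants and constrained determinantal processes [5, 6]. We know of no earlier lower bound for these densities.

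The question turns out to concern the skew-symmetric rank, or Slater rank, of an explicit alternating form. See [12, 13, 14] for this notion and [15] for recent lower bounds on fermionic ranks. The symmetric counterpart of our form is a monomial. Its Waring rank was found by Carlini, Catalisano and Geramita [7], following a bound of Ranestad and Schreyer [9]; see also [8]. Tensor ranks of monomials are studied in [10, 11].

A decomposition of the monomial yields a determinantal formula. A general determinant, however, can mix all the columns of the original formula, so lower bounds for monomials do not apply to our problem. Moreover, when the run lengths differ, no bound that is preserved under limits, such as a flattening bound, can reach $(m_2+1)\cdots(m_g+1)$ (Section 5.4).

Our aim is to find how far (1.1) can be reduced within the class of exact formulas of Definition 2.1. The contributions are the following.

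- We find the exact minimum when all runs of discarded eigenvalues are long enough. This covers any fixed set of interior quantiles for large $M$.
- We find the exact minimum for one eigenvalue, for every $M$.
- We find the minimum up to an absolute constant for evenly spaced subsets of any size. The worst subset needs $\Theta(3^{M/3})$ determinants.

We write $\Delta(y)=\prod_{i<j}(y_j-y_i)$, and $[z^m]$ for the coefficient of $z_1^{m_1}\cdots z_g^{m_g}$. Vector spaces are complex. The product of two subspaces is the span of the products of their elements.

Section 2 states the theorems. Sections 3 and 4 prove the lower bounds, Section 5 gives applications, and Section 6 concludes.

## 2. Main results

We consider ordered eigenvalues in $(\alpha,\beta)$ with joint p.d.f.

$$
f(y;s)=K(s)\,\Delta(y)\det G(y,s)\prod_{j=1}^M\xi(y_j). \tag{2.1}
$$

The parameters $s_1,\dots,s_N$ are distinct, $K(s)$ is the normalizing constant, and row $i$ of $G$ is

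$$
\big(\psi(s_i,y_1),\dots,\psi(s_i,y_M),\ \bar\psi_{M+1}(s_i),\dots,\bar\psi_N(s_i)\big).
$$

All results refer to the following three cases.

1. *Correlated central Wishart and pseudo-Wishart matrices* [1, Lemma 5.1]. The matrix is $X\Sigma X^\dagger$, with $X$ standard complex Gaussian of size $p\times N$, and $M=\min(p,N)$. The $s_i$ are the eigenvalues of $\Sigma^{-1}$, and $\psi=e^{-sy}$, $\bar\psi_j=s^{N-j}$, $\xi=y^{p-M}$ on $(0,\infty)$.
2. *Uncorrelated noncentral Wishart matrices* [1, (2.4)], with $M\times p$ mean $Q$ of rank $M=N$. The $s_i$ are the eigenvalues of $QQ^\dagger$, and $\psi={}_0F_1(p-M+1;sy)$, $\xi=y^{p-M}e^{-y}$ on $(0,\infty)$.
3. *The Gaussian unitary ensemble plus a Hermitian matrix* with eigenvalues $s_i$ [16]. Here $N=M$, $\psi=e^{2sy}$ and $\xi=e^{-y^2}$ on $\mathbb R$.

Fix indices $i_1<\dots<i_L$ with $n=M-L\ge1$, a point $\beta>x_1>\dots>x_L>\alpha$, and a nonempty open interval $\mathcal S\subset(0,\infty)$. Let $f_I(x;s)$ be the joint p.d.f. of the selected eigenvalues at $x$.

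**Definition 2.1.** $R_{\min}$ is the least $R$ for which there are functions $F_{r,j}:\mathcal S\to\mathbb C$ such that

$$
f_I(x;s)=K(s)\sum_{r=1}^R\det\big[F_{r,j}(s_i)\big]_{i,j=1}^N \tag{2.2}
$$

for all distinct $s_1,\dots,s_N\in\mathcal S$.

The functions need no regularity and may depend in any way on $x$ and on the indices. The formula of [1] has this form, after transposition. Larger determinants whose extra rows do not depend on $s$ reduce to it by column operations.

We call *gaps* the nonzero numbers among the $i_\ell-i_{\ell-1}-1$, and list them as $m_1\le\dots\le m_g$. Their sum is $n$. Let $I_j$ be the interval between consecutive points of $\beta,x_1,\dots,x_L,\alpha$ that corresponds to $m_j$. Put

$$
D=\prod_{j=1}^g(m_j+1),\qquad R^*=\frac{D}{m_1+1}.
$$

Define the $n\times g$ matrix $u(s)$ by

$$
u_{l,j}(s)=\int_{I_j}\psi(s,y)\,y^{l-1}\xi(y)\prod_{\ell=1}^L(y-x_\ell)\,dy .
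$$

For $z\in\mathbb C^g$, let $G_z$ be the $N\times N$ matrix with rows

$$
\big(\psi(s_i,x_1),\dots,\psi(s_i,x_L),\ (u(s_i)z)^T,\ \bar\psi_{M+1}(s_i),\dots,\bar\psi_N(s_i)\big).
$$

The upper bound combines two known tools: Andréief's identity and the decomposition of a monomial by roots of unity [7, 8].

**Theorem 2.1.** *We have $R_{\min}\le R^*$. Explicitly,*

$$
f_I(x;s)=\frac{K(s)\Delta(x)\prod_\ell\xi(x_\ell)}{R^*}\sum_\zeta\zeta_2\cdots\zeta_g\det G_\zeta ,
$$

*where $\zeta_1=1$ and, for $j\ge2$, $\zeta_j$ runs over the $(m_j+1)$th roots of unity.*

*Proof.* The right side of (2.1) is symmetric in $y$. Hence $f_I$ is the coefficient of $z^m$ in

$$
\frac1{n!}\int f(x,y_1,\dots,y_n;s)\prod_{l=1}^n\Big(\sum_jz_j1_{I_j}(y_l)\Big)dy .
$$

Since $\Delta(x,y)=\Delta(x)\Delta(y)\prod_{l,\ell}(y_l-x_\ell)$, expanding $\Delta(y)$ and integrating column by column gives

$$
f_I(x;s)=K(s)\Delta(x)\prod_\ell\xi(x_\ell)\cdot[z^m]\det G_z . \tag{2.3}
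$$

The polynomial $\det G_z$ is homogeneous of degree $n$. The weighted average over $\zeta$ retains the monomials $z^d$ with $d_j\equiv m_j\pmod{m_j+1}$ for $j\ge2$. These have $d_j\ge m_j$ for $j\ge2$. A strict inequality would force $d_1\le m_1-(m_j+1)<0$, so $d=m$. ∎

Our main result is that, for long gaps, not one determinant can be saved.

**Theorem 2.2.** *We have*

$$
R_{\min}\ge R^*\big(1-2n\,e^{-m_1^2/n}\big).
$$

*In particular, $R_{\min}=R^*$ if $m_1^2>n\ln(2nR^*)$.*

Since $R^*\le n^{g-1}$, the last condition holds if $m_1^2>gM\ln(2M)$. The next two results allow short gaps.

**Theorem 2.3.** *If $g\le2$, then $R_{\min}=R^*$.*

**Theorem 2.4.** *For arbitrary gaps,*

$$
R_{\min}\ge\frac{D}{40(m_g+1)} .
$$

## 3. Proof of Theorem 2.2

We first remove the dependence on the ensemble. We then associate with any formula a sequence of vector spaces, and show that their normalized dimensions must grow from $1$ to almost $R^*$.

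The count by degrees is modelled on [7], where multiplication by one variable is injective. Exterior multiplication has a large kernel. We therefore perturb it to an invertible operator and control the pole of the inverse by a concentration inequality.

### 3.1. Reduction to an alternating form

Let $V=\mathbb C^n$ and $\Theta=\mathbb C^{n\times g}$. Define

$$
\Omega_m(\theta_1,\dots,\theta_n)=[z^m]\det(\theta_1z,\dots,\theta_nz),\qquad\theta_i\in\Theta .
$$

**Lemma 3.1.** *$R_{\min}$ is the least $R$ for which there are linear maps $\rho_r:\Theta\to V$ with*

$$
\Omega_m(\theta_1,\dots,\theta_n)=\sum_{r=1}^R\det(\rho_r\theta_1,\dots,\rho_r\theta_n). \tag{3.1}
$$

*Proof.* Given (3.1), apply the Laplace expansion to (2.3) along the $N-n$ columns that do not contain $z$. This gives (2.2), with $\rho_ru(s_i)$ in place of $u(s_i)z$ in the $r$th determinant.

For the converse, we first show that the functions $\psi(s,x_\ell)$, $\bar\psi_j(s)$ and $u_{l,j}(s)$ are linearly independent on $\mathcal S$. A relation among them reads

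$$
\int\psi(s,y)\,d\nu(y)+\sum_jb_j\bar\psi_j(s)=0 .
$$

Here $\nu$ has atoms at the $x_\ell$, and on each $I_j$ its density is a polynomial times $\xi(y)\prod_\ell(y-x_\ell)$. It suffices to show that $\nu$ and the $b_j$ vanish.

In case 1 the relation extends analytically to all $s>0$. The integral tends to zero as $s\to\infty$, so all $b_j=0$. Uniqueness of the Laplace transform then gives $\nu=0$. In cases 2 and 3 the integral is entire in $s$, and its Taylor coefficients are nonzero multiples of the moments of $\nu$. Thus all moments vanish. Since $\int e^{|y|/2}d|\nu|<\infty$, again $\nu=0$.

Collect these functions in a vector $w(s)\in\mathbb C^{N-n}\times\Theta$. By independence, there are points $t_a\in\mathcal S$ such that the $w(t_a)$ form a basis. Given (2.2), define linear maps by $\tilde\rho_rw(t_a)=(F_{r,j}(t_a))_{j\le N}$.

After division by $K(s)$, the right sides of (2.2) and (2.3) define two alternating $N$-linear forms. They agree on tuples of distinct basis vectors, hence everywhere. Set the first $N-n$ arguments equal to $(e_l,0)$, where $e_l$ are the unit vectors, and the others equal to $(0,\theta_i)$.

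The form from (2.3) becomes a nonzero multiple of $\Omega_m$. Each determinant from (2.2) now has $N-n$ fixed rows. It is therefore zero, or a determinant of order $n$ in the quotient by their span. This gives (3.1). ∎

From now on we fix an identity (3.1) with $R=R_{\min}$. Every $\rho_r$ is onto, since otherwise its term would vanish.

### 3.2. The spaces associated with a formula

Let $\mathcal A=\mathbb C[z_1,\dots,z_g]/(z_1^{m_1+1},\dots,z_g^{m_g+1})$. Its part of degree $k$ is denoted by $\mathcal A_k$, and $h_k=\dim\mathcal A_k$. Consider the graded algebras

$$
\mathcal B_k=\Lambda^kV\otimes\mathcal A_k,\qquad\mathcal E_k=(\Lambda^kV)^R,
$$

the second with the componentwise exterior product. Identify $\theta\in\Theta$ with $\theta z\in\mathcal B_1$, and put $\rho\theta=(\rho_r\theta)_r\in\mathcal E_1$.

Let $J_k\subset\mathcal E_k$ be the span of the products $\rho\theta_1\cdots\rho\theta_k$, with $J_0$ spanned by the unit. Set

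$$
\sigma_k=\dim J_k\Big/\binom nk .
$$

**Lemma 3.2.** *The rule $\pi(\rho\theta_1\cdots\rho\theta_k)=\theta_1\cdots\theta_k$ defines surjective linear maps $\pi:J_k\to\mathcal B_k$ that respect products. In particular, $h_k\le\sigma_k\le R$ for $0\le k\le n$.*

*Proof.* The algebra $\mathcal B$ is generated by $\mathcal B_1$. The space $\mathcal B_n$ is one-dimensional, and in its natural basis $\theta_1\cdots\theta_n=\Omega_m(\theta_1,\dots,\theta_n)$. The pairing $\mathcal B_k\times\mathcal B_{n-k}\to\mathcal B_n$ is perfect, as is seen on monomials.

Suppose that a combination of products $\rho\theta_1\cdots\rho\theta_k$ is zero. Multiply it by any $\rho\theta_{k+1}\cdots\rho\theta_n$ and add the $R$ components. By (3.1), the corresponding combination in $\mathcal B_k$ annihilates $\mathcal B_{n-k}$, so it is zero. Thus $\pi$ is well defined, and the other claims follow. ∎

The inequality $R\ge\max_kh_k$ is the usual flattening bound. To go beyond it we compare consecutive degrees.

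### 3.3. Two facts from linear algebra

For $0\le k<n$ put

$$
a=n-k,\qquad b=k+1,\qquad d=a\binom nk=b\binom n{k+1}.
$$

A $b\times a$ matrix $\Phi$ with entries in $V$ defines a map between two spaces of dimension $d$:

$$
\mu(\Phi):(\Lambda^kV)^a\to(\Lambda^{k+1}V)^b,\qquad(f_j)_j\mapsto\Big(\sum_jf_j\wedge\Phi_{ij}\Big)_i .
$$

The following construction goes back to Landsberg and Ottaviani [17]. We include a proof.

**Lemma 3.3.** *There is a $\Phi$ for which $\mu(\Phi)$ is invertible.*

*Proof.* Identify $V$ with the polynomials in $t$ of degree less than $n$, and its exterior powers with antisymmetric polynomials. Take $\Phi_{ij}=t^{i+j}$ for $0\le i\le k$ and $0\le j<n-k$. An element of the kernel satisfies

$$
\sum_{l=0}^k(-1)^l\,t_l^{\,i}\sum_jt_l^{\,j}f_j(t_0,\dots,\widehat{t_l},\dots,t_k)=0,\qquad0\le i\le k,
$$

where the hat marks an omitted variable. The Vandermonde matrix $(t_l^i)$ is nonsingular, so every inner sum vanishes. Comparing powers of $t_l$ gives $f_j=0$. ∎

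Let $\mathcal O=\mathbb C[[\varepsilon]]$ be the ring of formal power series.

**Lemma 3.4.** *Let $E,E'$ have the same finite dimension, and let $P:E[[\varepsilon]]\to E'[[\varepsilon]]$ be $\mathcal O$-linear with nonzero determinant. Suppose that*

$$
P^{-1}=\varepsilon^{-m_1}H_0+H_1,
$$

*where $H_0$ has entries in $\mathcal O$ and $H_1$ has rank at most $e$ over $\mathbb C((\varepsilon))$. Let $J\subset E$ and $J'\subset E'$ be subspaces with $PJ\subset J'[[\varepsilon]]$. If the module $C=J'[[\varepsilon]]/PJ[[\varepsilon]]$ maps onto $(\mathcal O/\varepsilon^{m_1+1})^w$, then*

$$
\dim J'\ge\dim J+w-e .
$$

*Proof.* The Smith normal form gives $\mathcal O$-bases $(f_i)$ of $J[[\varepsilon]]$ and $(f'_i)$ of $J'[[\varepsilon]]$ with $Pf_i=\varepsilon^{v_i}f'_i$ for $i\le\dim J$. Therefore

$$
w\le\dim\big(\varepsilon^{m_1}C/\varepsilon^{m_1+1}C\big)=\dim J'-\dim J+\#\{i:v_i>m_1\}.
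$$

Suppose that more than $e$ of the $v_i$ exceed $m_1$. Then some nonzero combination $f$ of the corresponding $f_i$ satisfies $H_1Pf=0$. Scale it so that its coefficients lie in $\mathcal O$ and are not all divisible by $\varepsilon$.

Now $f=\varepsilon^{-m_1}H_0Pf$ is divisible by $\varepsilon$. This contradicts the independence of the $f_i$ modulo $\varepsilon$. ∎

### 3.4. Growth from one degree to the next

Let $\mathcal A'\subset\mathcal A$ be the subalgebra generated by $z_2,\dots,z_g$, and put $h'_k=\dim\mathcal A'_k$. Then $\sum_{k=0}^nh'_k=R^*$.

**Lemma 3.5.** *For $0\le k<n$,*

$$
\sigma_{k+1}\ge\sigma_k+h'_{k+1}-2R\,e^{-m_1^2/n}.
$$

*Proof. Step 1: choice of the operator.* For $\Phi_1,\dots,\Phi_g\in V^{b\times a}$ put

$$
\Phi'=\sum_{j\ge2}\Phi_jz_j,\qquad\Phi(\varepsilon)=\Phi_1z_1+\varepsilon\Phi' .
$$

Let $X_r=\rho_r(Vz_1)$, choose a complement $X'_r$ in $V$, and let $p_r$ be the projection onto $X'_r$ along $X_r$. Applying linear maps entrywise, set

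$$
\Psi_r=\rho_r(\Phi_1z_1)+p_r\rho_r(\Phi').
$$

Since $\rho_r$ is onto, the linear map $(\Phi_1,\dots,\Phi_g)\mapsto\Psi_r$ is onto $V^{b\times a}$. By Lemma 3.3, $\det\mu(\Phi_1)$ and the finitely many $\det\mu(\Psi_r)$ are nonzero polynomials in the $\Phi_j$. Choose the $\Phi_j$ so that none of them vanishes.

Let $P:\mathcal E_k^a[[\varepsilon]]\to\mathcal E_{k+1}^b[[\varepsilon]]$ be block diagonal, with blocks $P_r=\mu(\rho_r\Phi(\varepsilon))$. It maps $J_k^a$ into $J_{k+1}^b[[\varepsilon]]$.

*Step 2: the pole of the inverse.* Fix $r$. Let $\Gamma$ act as $1$ on $X_r$ and as $\varepsilon$ on $X'_r$, and extend it multiplicatively to the exterior algebra. We have

$$
\rho_r\Phi(\varepsilon)=\Gamma\big(\Psi_r+\varepsilon(1-p_r)\rho_r\Phi'\big).
$$

Hence $P_r=\Gamma U\Gamma^{-1}$, where $U\equiv\mu(\Psi_r)\pmod\varepsilon$ is invertible over $\mathcal O$.

Take a basis of $V$ adapted to $X_r\oplus X'_r$, and index exterior monomials by its subsets. Let $\nu(S)$ count the elements of $S$ that lie in $X'_r$. An entry of $P_r^{-1}=\Gamma U^{-1}\Gamma^{-1}$ whose row belongs to a $k$-set $S$ and whose column belongs to a $(k+1)$-set $T$ lies in

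$$
\varepsilon^{\nu(S)-\nu(T)}\mathcal O .
$$

Put $\gamma=\dim X'_r/n$. Call $S$ *exceptional* if $\nu(S)\le k\gamma-m_1/2$, and $T$ *exceptional* if $\nu(T)\ge(k+1)\gamma+m_1/2$. If neither is exceptional, then $\nu(T)-\nu(S)<m_1+1$, and the entry has a pole of order at most $m_1$.

For a uniformly random $j$-set, Hoeffding's inequality for sampling without replacement [18, Section 6] bounds each tail of $\nu$ at distance $v$ from its mean $j\gamma$ by $e^{-2v^2/j}$. Passing to the complementary set when $j>n/2$ gives the bound $e^{-4v^2/n}$ for every $j$. For $j=0$ and $j=n$ the tails are empty.

Thus at most $de^{-m_1^2/n}$ rows of $P_r^{-1}$ are exceptional, and the same holds for its columns. Put all entries of these rows and columns, for all $r$, into $H_1$. The hypothesis of Lemma 3.4 on $P^{-1}$ then holds with

$$
\operatorname{rank}H_1\le2Rd\,e^{-m_1^2/n}. \tag{3.2}
$$

*Step 3: a quotient of the cokernel.* Let $W=(\Lambda^kV)^a$. Consider the surjection

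$$
\bar\pi=\big(\mu(\Phi_1)^{-1}\otimes1\big)\pi:\ J_{k+1}^b\to W\otimes\mathcal A_{k+1}.
$$

Since $\pi$ respects products, on $J_k^a$ we have

$$
\bar\pi P=(z_1+\varepsilon B)\pi,\qquad B=\sum_{j\ge2}\mu(\Phi_1)^{-1}\mu(\Phi_j)\otimes z_j .
$$

The operator $B$ commutes with $z_1$ and maps $W\otimes\mathcal A'_l$ to $W\otimes\mathcal A'_{l+1}$.

Every element of $W\otimes\mathcal A_{k+1}$ is uniquely a sum $\sum_{l=0}^{m_1}z_1^lf_l$ with $f_l\in W\otimes\mathcal A'_{k+1-l}$. Define an $\mathcal O$-linear map by

$$
\chi\Big(\sum_lz_1^lf_l\Big)=\sum_l(-\varepsilon B)^lf_l\pmod{\varepsilon^{m_1+1}} .
$$

The term $l=0$ shows that $\chi$ is onto $W\otimes\mathcal A'_{k+1}\otimes\mathcal O/\varepsilon^{m_1+1}$.

For $f\in W\otimes\mathcal A'_{k-l}$, the map $\chi$ annihilates $(z_1+\varepsilon B)z_1^lf$. Indeed, if $l<m_1$ the two contributions cancel. If $l=m_1$, the first is zero in $\mathcal A$ and the image of the second is divisible by $\varepsilon^{m_1+1}$.

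Consequently $\chi\bar\pi$ maps $J_{k+1}^b[[\varepsilon]]/PJ_k^a[[\varepsilon]]$ onto $(\mathcal O/\varepsilon^{m_1+1})^{dh'_{k+1}}$. Lemma 3.4 and (3.2) give

$$
b\dim J_{k+1}\ge a\dim J_k+dh'_{k+1}-2Rd\,e^{-m_1^2/n}.
$$

Division by $d$ completes the proof. ∎

To prove Theorem 2.2, sum Lemma 3.5 over $k$. Since $\sigma_0=h'_0=1$ and $R\le R^*$,

$$
R\ge\sigma_n\ge R^*-2nR\,e^{-m_1^2/n}\ge R^*\big(1-2n\,e^{-m_1^2/n}\big).
$$

If $m_1^2>n\ln(2nR^*)$, the integer $R$ exceeds $R^*-1$, so $R=R^*$. ∎

## 4. Proofs of Theorems 2.3 and 2.4

### 4.1. Two gaps

The case $g=1$ is trivial. For $g=2$ we adapt the substitution argument used for Dicke states in [10]. When $m_1=1$ the form is a tangent vector to a Grassmannian, as studied in [14], and we claim no novelty for that case.

Fix $a\ge1$. We show by induction on $n\ge a$ that every form

$$
\Omega=\sum_{i=0}^ac_i\,\Omega_{(i,n-i)},\qquad c_a\ne0,
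$$

needs at least $n-a+1$ terms in a decomposition of type (3.1). Taking $a=m_1$ proves Theorem 2.3.

At $(e_1z_1,\dots,e_az_1,e_{a+1}z_2,\dots,e_nz_2)$ the form takes the value $c_a$. This settles $n=a$.

Let $n>a$. Each $\ker\rho_r$ has dimension at least $n$. If all these kernels were contained in $Vz_1$, they would equal $Vz_1$, and the value just computed would be zero. So some kernel contains an element $\theta=v'z_1+vz_2$ with $v\ne0$.

Choose a hyperplane $V'$ not containing $v$, and write $v'\equiv\gamma v\pmod{V'}$. If the columns of $\theta_2,\dots,\theta_n$ lie in $V'$, then

$$
\det(\theta z,\theta_2z,\dots,\theta_nz)=(z_2+\gamma z_1)\det(v,\theta_2z,\dots,\theta_nz).
$$

Thus fixing $\theta_1=\theta$ and restricting to $V'$ gives a form of the same type in dimension $n-1$, with the same $a$. One term of the decomposition disappears, and each other term becomes zero or a determinant of order $n-1$. By induction, $R-1\ge n-a$. ∎

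### 4.2. Arbitrary gaps

Following the idea of [9], we multiply by relations of degree $m_g+1$. We need to know how much dimension can be lost in doing so. For a subspace $Y\subset\Lambda^kV$, write $\sigma(Y)=\dim Y/\binom nk$. Part (a) below is the local LYM inequality for exterior algebras [19].

**Lemma 4.1.** *Let $n\ge2$, $k<n$ and $Y\subset\Lambda^kV$.*

*(a) $\sigma(Y\wedge V)\ge\sigma(Y)$.*

*(b) If $n/4\le k\le3n/4$ and $X\subset V$ has dimension $d\ge1$, then*

$$
\sigma(Y\wedge X)\ge\sigma(Y)-4\sqrt{(n-d)/(nd)} .
$$

*(c) If $k$ and $k+2$ are within $w\le n/4$ of $n/2$, and $q\in\Lambda^2V$ has rank $d\ge2$ as a skew-symmetric matrix, then*

$$
\sigma(Y\wedge q)\ge\sigma(Y)-8/\sqrt d-8w/n .
$$

*Proof.* Mark $n-d$ of the $n$ elements of a basis. Let $\nu_k$ count the marked elements among the first $k$ of a random ordering, and let $p_k$ be its law. Let $\tau_k$ be the total variation distance between $p_k$ and $p_{k+1}$. We have

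$$
\frac nd\Pr\{\nu_k=\nu_{k+1}=j\}=p_k(j)\,\frac nd\,\frac{d-k+j}{n-k}=p_{k+1}(j)\,\frac nd\,\frac{k+1-j}{k+1}.
$$

The left side is a probability law in $j$. Hence the factors multiplying $p_k$ and $p_{k+1}$ have mean one under these respective laws.

Both $\nu_k$ and $\nu_{k+1}$ have variance at most $d(n-d)/n$. For $n/4\le k\le3n/4$, each factor therefore has standard deviation at most $4\sqrt{(n-d)/(nd)}$. The triangle inequality gives

$$
\tau_k\le4\sqrt{(n-d)/(nd)} . \tag{4.1}
$$

For (a) and (b), let the unmarked elements span $X$, and order exterior monomials by $\sum_{i\in S}2^i$. The dimension of a subspace is the number of its leading sets. If $S$ is leading for $Y$ and $i\notin S$ is unmarked, then $S\cup\{i\}$ is leading for $Y\wedge X$.

Couple a uniform $k$-set $S$ and a uniform $(k+1)$-set $T$ so that their marked counts agree with probability $1-\tau_k$. When the counts agree, we may take $T$ to be $S$ together with a uniformly chosen new unmarked element. Hence $\sigma(Y\wedge X)\ge\sigma(Y)-\tau_k$. This gives (b). It also gives (a), because $\tau_k=0$ when $d=n$.

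For (c), choose the unmarked elements to span a $d$-dimensional space $X$ with $q\in\Lambda^2X$. By the Lefschetz decomposition [20, Section 1.2], multiplication by the nondegenerate form $q$ has maximal rank from $\Lambda^iX$ to $\Lambda^{i+2}X$, for every $i$. Put $A=\binom nk$ and $B=\binom n{k+2}$. The rank of multiplication by $q$ on $\Lambda^kV$ is then

$$
\varrho=\sum_j\min\{Ap_k(j),Bp_{k+2}(j)\}\ge\min(A,B)(1-\tau_k-\tau_{k+1}).
$$

From $\dim(Y\wedge q)\ge\dim Y-A+\varrho$ we get

$$
\sigma(Y\wedge q)\ge\sigma(Y)-1+\varrho/\max(A,B).
$$

In the stated range, the smaller of two consecutive binomial coefficients is at least $1-4w/n$ times the larger. So $\min(A,B)/\max(A,B)\ge1-8w/n$, and (4.1) completes the proof. ∎

**Lemma 4.2.** *Let $t=m_g+1$ and $n\ge16t$. If $k$ and $k+t$ are within $\sqrt{nt}$ of $n/2$, then*

$$
\sigma_{k+t}\ge\sigma_k+h_{k+t}-16R\sqrt{t/n}.
$$

*Proof.* Let $Q$ be the kernel of $\pi$ on $J_t$, and let $Q_r\subset\Lambda^tV$ be its projection to component $r$. Let $Y_r$ consist of the $r$th components of those elements of $J_k$ whose first $r-1$ components vanish. Then

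$$
\dim J_k=\sum_r\dim Y_r,\qquad\dim(J_kQ)\ge\sum_r\dim(Y_r\wedge Q_r).
$$

Since $J_kQ$ lies in the kernel of $\pi:J_{k+t}\to\mathcal B_{k+t}$, it suffices to prove, for each $r$, that

$$
\sigma(Y_r\wedge Q_r)\ge\sigma(Y_r)-16\sqrt{t/n}. \tag{4.2}
$$

Let $Q'\subset\Lambda^2V$ be spanned by the elements $\rho_r(vz_i)\wedge\rho_r(vz_j)$, with $v\in V$ and $i,j\le g$. We have $(vz_i)(vz_j)=0$ in $\mathcal B$, and $\rho_r$ is onto. Therefore $Q'\wedge\Lambda^{t-2}V\subset Q_r$.

Choose $q\in Q'$ of maximal rank $d$. If $d\ge n/t$, then (4.2) follows from Lemma 4.1(c) with $w=\sqrt{nt}$, followed by $t-2$ applications of (a).

Suppose that $d<n/t$. The kernel $Z\subset V^*$ of $q$ has dimension $n-d\ge n/2$. Every $q'\in Q'$ vanishes on $Z\times Z$, since otherwise $q+\varepsilon q'$ would have larger rank for small $\varepsilon\ne0$.

For $\kappa\in Z$, define $T_\kappa:V\to\mathbb C^g$ by $T_\kappa v=(\kappa(\rho_r(vz_j)))_j$. The map $\kappa\mapsto T_\kappa$ is injective because $\rho_r$ is onto. The vanishing of $Q'$ on $Z\times Z$ means that

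$$
T_\kappa v\wedge T_{\kappa'}v=0\qquad(v\in V,\ \kappa,\kappa'\in Z). \tag{4.3}
$$

We claim that all these maps take values in one line. Choose one of them, $T$, and a vector $v$ with $Tv=\eta\ne0$. By (4.3), any other map of the family is a multiple of $T$ plus a map $T'$ of the family with $T'v=0$. The term of first order in (4.3) at $v+\varepsilon v'$ gives $\eta\wedge T'v'=0$. Thus $T'$ has image in $\mathbb C\eta$.

Since $\dim Z\ge2$, some such $T'$ is nonzero. By (4.3), $Tv'\in\mathbb C\eta$ whenever $T'v'\ne0$, and hence for all $v'$. This proves the claim.

Choose $j$ with $\eta_j\ne0$ and put $X=\rho_r(Vz_j)$. No nonzero $\kappa\in Z$ annihilates $X$, so $\dim X\ge n-d$. Also $\Lambda^tX\subset Q_r$, because $z_j^t=0$ in $\mathcal A$. Applying Lemma 4.1(b) $t$ times loses at most $4t\sqrt{2/(nt)}$, which proves (4.2). ∎

*Proof of Theorem 2.4.* The numbers $h_k/D$ form the law of a sum of independent variables uniform on $\{0,\dots,m_j\}$. Its mean is $n/2$ and its variance is $\sum_jm_j(m_j+2)/12\le nt/8$, where $t=m_g+1\ge2$.

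Let $\mathcal W$ be the set of integers within $\frac12\sqrt{nt}$ of $n/2$. Chebyshev's inequality gives $\sum_{k\in\mathcal W}h_k\ge D/2$.

If $n<16t$, then $|\mathcal W|\le5t$, and Lemma 3.2 gives $R\ge D/(10t)$.

If $n\ge16t$, then $|\mathcal W|\le\frac98\sqrt{nt}$, and Lemma 4.2 applies to the degrees $k-t$ and $k$ for every $k\in\mathcal W$. Summing and telescoping,

$$
\frac D2\le\sum_{k\in\mathcal W}(\sigma_k-\sigma_{k-t})+18tR\le19tR .
$$

In both cases $R\ge D/(40t)$. ∎

## 5. Some applications of Theorems 2.1–2.4

### 5.1. One eigenvalue, and fixed quantiles

For $1<\ell<M$, Theorem 2.3 shows that the p.d.f. of $\lambda_\ell$ needs exactly $\max(\ell,M+1-\ell)$ determinants.

Now fix $L$, and let the ratios $i_\ell/M$ tend to distinct points of $(0,1)$. Then $m_1$ grows linearly in $M$. By Theorem 2.2, $R_{\min}=R^*$ for all large $M$. The minimum has order $M^L$, whereas (1.1) is exponential in $M$.

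The table gives three examples with $N=M$. In the last one the gaps are $60,66,72$, and $60^2>198\ln(396\cdot4891)$.

| $M$ | Eigenvalues | Count (1.1) | Exact minimum |
|---|---|---|---|
| 6 | $\lambda_3$ | 60 | 4 |
| 20 | $\lambda_{10}$ | 1,847,560 | 11 |
| 200 | $\lambda_{61},\lambda_{128}$ | more than $10^{90}$ | 4891 |

### 5.2. Evenly spaced eigenvalues and the worst subset

Let $M+1=t(L+1)$ with $t\ge2$, and retain $\lambda_t,\lambda_{2t},\dots,\lambda_{Lt}$. Theorems 2.1 and 2.4 give, for every $L$ and $t$,

$$
t^L/40\le R_{\min}\le t^L .
$$

For an arbitrary subset, $\sum_j(m_j+1)\le M+1$. Since $t\le3^{t/3}$ for positive integers $t$, we have $R_{\min}\le D\le3^{(M+1)/3}$. Retaining every third eigenvalue gives $R_{\min}\ge3^{\lfloor M/3\rfloor}/120$ for $M\ge3$. The worst case is therefore $\Theta(3^{M/3})$.

### 5.3. The unordered case

In [1, Section 4.4], the joint moment generating function $\mathbb E\prod_{j=1}^Me^{\nu_j\lambda_j}$ of the unordered eigenvalues is written with a pseudo-determinant, defined as a sum of $N!$ determinants.

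For distinct $\nu_j\le0$, the derivation of (2.3) applies with $L=0$ and $m=(1,\dots,1)$, with $e^{\nu_jy}$ in place of $1_{I_j}(y)$ and an extra factor $1/M!$. The functions $y^{l-1}e^{\nu_jy}$ are linearly independent, so the proof of Lemma 3.1 applies too. The minimum number of determinants of the form (2.2) lies between $2^{M-1}/40$ and $2^{M-1}$.

### 5.4. The role of exactness

In the proof of Theorem 2.1, take instead $z_g=1$ and $z_j=\varepsilon\zeta_j$ for $j<g$, where $\zeta_j^{m_j+1}=1$. The average weighted by $\zeta_1\cdots\zeta_{g-1}$, divided by $\varepsilon^{n-m_g}$, tends to $[z^m]\det G_z$ as $\varepsilon\to0$.

Thus the density is a limit of sums of $D/(m_g+1)$ determinants. If $m_g>m_1$, this number is smaller than $R^*$. The exact values in Theorems 2.2 and 2.3 then cannot follow from any lower bound that is preserved under limits.

## 6. Conclusions

For the three ensembles of Section 2, the count (1.1) can be lowered to $(m_2+1)\cdots(m_g+1)$. Among exact formulas of the form (2.2), no further reduction is possible when there are at most two gaps or when all gaps are long enough. When the gaps have comparable lengths, at most a constant factor can be gained.

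We have not proved that $R_{\min}=R^*$ for every subset. The question remains open when there are three or more gaps and one of them is short. Our bounds concern formulas valid on an interval of parameters, and say nothing about a single fixed covariance, such as the identity.
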